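# ADAPTIVE DIFFUSION WITH COMPRESSED COMMUNICATION BEYOND MEAN-SQUARE STABILITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The ACTC diffusion strategy is known to reach a mean-square error of the order of its step-size $\mu$ when the gradient noise has finite variance and the network is damped enough to be mean-square stable. We show that neither condition is needed for learning. We work on strongly connected directed graphs, with unbiased compression and smooth costs whose weighted sum is strongly convex. For $1<p\le2$, conditions of order $p$ on the noise, the compressors and the network give a $p$-th moment error $O(\mu^{p-1})$, at an unchanged adaptation rate. For bounded linear compressors and i.i.d. data with nondegenerate, mean-square Lipschitz gradient noise, we prove converses in terms of a moment index $\gamma$ of the compressed network. With random sparsifiers and finite-variance noise, the mean error has exact order $\mu^{1/2}$ if $\gamma>2$, $(\mu\log(1/\mu))^{1/2}$ if $\gamma=2$, and $\mu^{1-1/\gamma}$ if $1<\gamma<2$. If the network is exponentially unstable in first moment, the error stays bounded away from zero.

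***Index Terms***— Distributed optimization, diffusion strategies, randomized compression, heavy tails, products of random matrices.

## 1. INTRODUCTION AND RELATED WORK

An adaptive network learns from streaming data by alternating local stochastic-gradient steps with exchanges between neighbors. Carpentiero, Matta and Sayed [1, 2] introduced the Adapt-Compress-Then-Combine (ACTC) strategy, in which the agents exchange randomly compressed innovations, damped by a factor $\zeta$. Their main theorem bounds the steady-state mean-square error by $O(\mu)$. It requires finite-variance gradient noise and an upper bound on $\zeta$, which keeps the disagreement between agents mean-square stable.

Later work sharpened the steady-state analysis for regression [3] and removed the first-order compression loss by error feedback [4]. Related guarantees cover consensus strategies [5], directed push-sum strategies [6] and, most recently, exact diffusion [7]. All of these assume finite variance and a mean-square stable tuning. They do not say what happens when either condition fails.

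Two other lines of research bear on this question. The first concerns infinite-variance noise. There are $p$-th moment bounds for single-agent stochastic approximation [8–10], and decentralized methods based on normalization or clipping [11, 12]. These works do not treat compressed exchanges. The second concerns power laws created by multiplicative noise, a phenomenon that goes back to Kesten [13, 14]. It has been studied for stochastic gradient descent [15] and for its uncompressed decentralized version [16], where the tails come from random Hessians and depend on the step-size. Mean-square and almost sure stability of random consensus are compared in [17]. In ACTC the multiplicative noise comes from the compressor, so it persists as $\mu\to0$.

This work makes two contributions.

- Theorem 1 extends the main theorem of [1] from order $2$ to every order $p\in(1,2]$, for general unbiased compressors. It admits infinite-variance noise and tunings that are mean-square unstable. On every network, the admissible range of $\zeta$ can exceed the whole mean-square stable range by an arbitrarily large factor.
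- Theorem 2 treats bounded linear compressors under the data model of Assumption 5. Apart from one borderline case, *first-moment* stability decides whether the network learns. The theorem also gives the exact error exponent and, for sparsifiers with finite-variance noise, the exact order. Thus compression can change the exponent of $\mu$, even with Gaussian data.

The borderline case of first-moment growth rate exactly one remains open. For nonlinear quantizers we prove no lower bound in terms of $\gamma$.

Several tools are borrowed. The split into centroid and disagreement follows [1, 18]. The smoothness of $\|\cdot\|^p$ is used as in [8–10], and the averaged-operator inequality as in [20]. The moment index and the normalization $n^{1/\gamma}$ are classical for affine random recursions [13, 14]. Connecting matrix products through irreducibility is also a standard device [21].

**Notation**. The symbol $\mathbb 1$ is an all-ones vector and $\otimes$ is the Kronecker product. The constants $c,C>0$, and those implicit in $O(\cdot)$, may change from line to line. They may depend on the network, costs, noise, compressors, initial state, $p$ and $\zeta$, but never on $\mu$ or on time. We write $f\asymp g$ if $cg\le f\le Cg$ for all small $\mu$.

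## 2. MODEL AND ASSUMPTIONS

There are $N\ge2$ agents. Agent $k$ has a cost $J_k:\mathbb R^M\to\mathbb R$ and a step-size $\mu\alpha_k$, with $\alpha_k\in(0,1]$ fixed. The first two assumptions are those of [1].

**Assumption 1** (Network)**.** *The matrix $A=[a_{\ell k}]$ is nonnegative and its columns sum to one. Its graph is strongly connected and has a self-loop.* □

Let $\pi$ be the positive vector with $A\pi=\pi$ and $\mathbb 1^\top\pi=1$.

**Assumption 2** (Costs)**.** *Each $J_k$ is twice differentiable with $\nabla^2J_k\le\eta_kI$. The cost $J=\sum_k\pi_k\alpha_kJ_k$ satisfies $\nabla^2J\ge\nu I$ for some $\nu>0$.* □

Together, these inequalities also bound each $\nabla^2J_k$ from below, so all gradients are Lipschitz. The local costs need not be convex. We denote the minimizer of $J$ by $w^\star$.

For a network vector $y=\mathrm{col}\{y_1,\dots,y_N\}\in\mathbb R^{NM}$, define its norm, centroid and disagreement by
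$$
\|y\|^2=\sum_k\pi_k\|y_k\|^2,\qquad \bar y=\sum_k\pi_ky_k,\qquad \Pi y=y-\mathbb 1\otimes\bar y. \tag{1}
$$
Then $\Pi$ is the orthogonal projection onto $\mathcal X=\{y:\bar y=0\}$. Put $W=A^\top\otimes I_M$ and $L=I-W$. Jensen's inequality gives $\|W\|\le1$, and $L\Pi=\Pi L=L$. By strong connectivity, $L$ is invertible on $\mathcal X$. Its smallest singular value there is denoted by $\sigma_L>0$.

## 3. ACTC DIFFUSION STRATEGY

Fix $\zeta\in(0,1)$ and a deterministic state $q_0$, and let $w_0=Wq_0$. For $i\ge1$, the strategy of [1] is
$$
\begin{cases}
\psi_{k,i}=w_{k,i-1}-\mu\alpha_k\widehat{\nabla J}_k(w_{k,i-1})\\
q_{k,i}=q_{k,i-1}+\zeta\,Q_k(\psi_{k,i}-q_{k,i-1})\\
w_{k,i}=\sum_\ell a_{\ell k}\,q_{\ell,i}.
\end{cases}\tag{2}
$$
We analyze it without modification, and write $Q(y)=\mathrm{col}\{Q_k(y_k)\}$.

### 3.1. Compression operators

Let $p\in(1,2]$.

**Assumption 3** (Compression of Order $p$)**.** *For every $k$ and every $x\in\mathbb R^M$,*
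$$
\mathbb EQ_k(x)=x,\qquad \mathbb E\|Q_k(x)-x\|^p\le\Omega_p\|x\|^p. \tag{3}
$$
*As in [3], the internal randomness of the compressors is independent across agents, over time, and of the data.* □

We use three nested classes of such compressors.

- A compressor is *regular* if $\|Q_k(x)\|\le C\|x\|$, the law of $Q_k(x)$ is weakly continuous in $x$, and $Q_k(tx)$ has the law of $tQ_k(x)$ for $t\ge0$. The randomized quantizer of [19], used in [1], is regular.
- It is *linear* if $Q_k(x)=B_kx$ for a bounded random matrix $B_k$ with mean $I_M$.
- It is a *sparsifier* if, in addition, $B_k$ is diagonal and no diagonal entry is almost surely constant. The usual example keeps a random subset of the coordinates and rescales them.

### 3.2. Moment stability

**Definition 1.** *The network is $p$-stable if there are $r\in(0,1)$ and a measurable function $V$ on $\mathcal X$ such that $c\|x\|^p\le V(x)\le C\|x\|^p$ and*
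$$
\mathbb E\,V\big(x+\zeta\Pi Q(-Lx+u)\big)\le rV(x)+C\|u\|^p \tag{4}
$$
*for all $x\in\mathcal X$ and $u\in\mathbb R^{NM}$.* □

By Jensen's inequality, $p$-stability implies stability of every lower order.

For regular compressors, the property can be read from the *compressed gossip* recursion, which is the disagreement part of (2) at $\mu=0$:
$$
y_i=y_{i-1}+\zeta\Pi Q(-Ly_{i-1}),\qquad y_0\in\mathcal X. \tag{5}
$$
For every $p>0$, define the growth rate and the *moment index*
$$
\kappa(p)=\lim_{i\to\infty}\Big(\sup_{\|y_0\|=1}\mathbb E\|y_i\|^p\Big)^{1/i},\qquad
\gamma=\sup\{p>0:\kappa(p)<1\}, \tag{6}
$$
with $\sup\emptyset=0$. The limit exists by submultiplicativity. If $\kappa(p)<1$, the same holds at smaller orders by Jensen's inequality, and at slightly larger orders because $\|y_i\|\le C^i\|y_0\|$. Hence $\kappa(p)<1$ exactly when $p<\gamma$. In particular, mean-square stability of (5) means $\gamma>2$. The index depends only on $A$, $\zeta$ and the compressors.

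**Lemma 1** (Stability Criteria)**.** *Under Assumptions 1 and 3, each of the following implies $p$-stability.*

*(a) The damping satisfies*
$$
\zeta^{p-1}\,\Omega_p\,(2\sqrt N/\sigma_L)^{2-p}<\tfrac p2(1-\zeta). \tag{7}
$$

*(b) The compressors are regular and $p<\gamma$.*

*(c) $p=2$ and the matrix in [1, Eq. (16)] has spectral radius below one, as in [1, Theorem 1].* ■

The proof is in Appendix A, which also recalls the matrix in (c).

## 4. ACTC LEARNING DYNAMICS

**Assumption 4** (Gradient Noise of Order $p$)**.** *Given the history $\mathcal F_{i-1}$, the gradient noise at time $i$ has zero mean and*
$$
\mathbb E\big[\|\widehat{\nabla J}_k(w_{k,i-1})-\nabla J_k(w_{k,i-1})\|^p\,\big|\,\mathcal F_{i-1}\big]\le\beta_k^p\|w_{k,i-1}-w^\star\|^p+\sigma_k^p. \tag{8}
$$
□

**Theorem 1** (Learning under $p$-th Moment Conditions)**.** *Let $p\in(1,2]$, let Assumptions 1–4 hold, and let the network be $p$-stable. Put $\rho_{\rm cen}=(1-\mu\zeta\nu)^p$ and fix $\rho_{\rm net}\in(r,1)$. For sufficiently small $\mu$, all agents $k,\ell$ and all $i\ge0$,*
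$$
\mathbb E\|w_{k,i}-w^\star\|^p\le O(1)\,\rho_{\rm cen}^i+O(\mu^{p-1}), \tag{9}
$$
$$
\mathbb E\|w_{k,i}-w_{\ell,i}\|^p\le O(1)\,\rho_{\rm net}^i+O(\mu^p). \tag{10}
$$
*Moreover, for a constant $c_q$ independent of $\mu$,*
$$
\limsup_{i\to\infty}\mathbb E\|w_{k,i}-w^\star\|^p\le(\mu\zeta)^{p-1}\left(\frac{2^{2-p}\sum_\ell\pi_\ell\alpha_\ell^p\sigma_\ell^p}{p\,\nu}+c_q\Omega_p\right)+O(\mu^{p-1/2}+\mu^{2p-2}). \tag{11}
$$
■

The proof is in Appendix B. Lower bounds require a model in which noise is actually present.

**Assumption 5** (Streaming Data)**.** *The gradient estimate at time $i$ is $g_k(w;\xi_{k,i})$ and has mean $\nabla J_k(w)$. The data $\xi_{k,i}$ are independent over $k$ and $i$, and identically distributed over $i$. For all $w$,*
$$
\mathbb E\|g_k(w;\xi_{k,i})-g_k(w^\star;\xi_{k,i})\|^2\le\beta^2\|w-w^\star\|^2. \tag{12}
$$
*For every $k$, the vector $s_{k,i}=\alpha_k\big(g_k(w^\star;\xi_{k,i})-\nabla J_k(w^\star)\big)$ is not almost surely confined to a hyperplane.* □

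If the $s_{k,i}$ have finite $p$-th moments, this implies Assumption 4. Since second moments may be infinite, we measure performance by the steady-state mean absolute deviation
$$
\mathsf{MAD}(\mu)=\limsup_{i\to\infty}\max_k\mathbb E\|w_{k,i}-w^\star\|. \tag{13}
$$

**Proposition 1** (Noise Floor)**.** *Under Assumptions 1–3 and 5, $\mathsf{MAD}(\mu)\ge c\mu^{1/2}$ for small $\mu$. If, for some $k$ and some $\gamma_s\in(1,2]$,*
$$
\liminf_{t\to\infty}t^{\gamma_s}\,\mathbb P(\|s_{k,i}\|>t)>0, \tag{14}
$$
*then $\mathsf{MAD}(\mu)\ge c\mu^{1-1/\gamma_s}$ for small $\mu$.* ■

Consequently, the exponent $p-1$ in Theorem 1 cannot be improved under Assumption 4, for any compressor. For $p<2$, take $\gamma_s$ just above $p$.

The next theorem isolates the effect of the compressor. Define
$$
\varepsilon_\gamma(\mu)=
\begin{cases}
\mu^{1/2}, & \gamma>2,\\
(\mu\log(1/\mu))^{1/2}, & \gamma=2,\\
\mu^{1-1/\gamma}, & 1<\gamma<2.
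\end{cases}\tag{15}
$$

**Theorem 2** (Learning Threshold and Exact Error Order)**.** *Let Assumptions 1–3 and 5 hold, with linear compressors.*

*(a) If $\kappa(1)>1$, then $\mathsf{MAD}(\mu)\ge c$ for every $\mu>0$.*

*(b) If $\kappa(1)<1$, that is, $\gamma>1$, then $\mathsf{MAD}(\mu)\ge c\,\varepsilon_\gamma(\mu)$ for small $\mu$.*

*(c) Let $\gamma>1$ and let every $s_{k,i}$ have finite variance. If $\gamma>2$, or if the compressors are sparsifiers, then for $1\le p<\min(\gamma,2)$ and small $\mu$,*
$$
\limsup_{i\to\infty}\big(\mathbb E\|w_{k,i}-w^\star\|^p\big)^{1/p}\le C\varepsilon_\gamma(\mu),
\qquad\text{and hence}\qquad \mathsf{MAD}(\mu)\asymp\varepsilon_\gamma(\mu).
$$

*(d) Let $\gamma>1$. If every $s_{k,i}$ has finite variance, put $\gamma_s=2$. Otherwise, suppose that (14) holds and that every $s_{k,i}$ has finite moments of all orders below $\gamma_s$. Then*
$$
\lim_{\mu\to0}\frac{\log\mathsf{MAD}(\mu)}{\log\mu}=1-\frac1{\min(\gamma,\gamma_s)}. \tag{16}
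$$
■

Proposition 1 is proved in Appendix C and Theorem 2 in Appendix D.

— *Comparison with the Mean-Square Theory*. By Lemma 1(c), the case $p=2$ of Theorem 1 recovers the two transient phases and the steady-state bound of [1]. The new cases are $p<2$. In the setting of Theorem 2 with $1<\gamma\le2$, part (b) shows that an $O(\mu)$ mean-square bound is false. No refinement of the constants in [1–3] can therefore reach this range.

— *Adaptation and Agreement*. The $L^p$ error decays at rate $1-\mu\zeta\nu$ for every $p$, and the agents eventually agree to within $O(\mu)$ in $L^p$. Both properties survive the loss of mean-square stability.

— *Origin of the Exponent*. The following picture guides the proof. A perturbation of size $\mu$ is amplified by a factor $R$ with probability about $R^{-\gamma}$. The resulting disagreement fades quickly, but the compression errors it causes remain in the centroid for about $1/\mu$ steps. The largest amplification in that time is about $\mu^{-1/\gamma}$, which leaves an error $\mu^{1-1/\gamma}$.

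## 5. ILLUSTRATIVE EXAMPLES

Consider linear regression with nondegenerate Gaussian regressors and Gaussian measurement noise. Assumptions 2 and 5 hold, with finite variance.

**All regimes with a standard sparsifier.** Let $N=2$ and $A=\frac12\mathbb 1\mathbb 1^\top$. In (5), each coordinate of the disagreement is multiplied by $1-\zeta(b_1+b_2)/2$, where $b_k$ is the corresponding diagonal entry of $B_k$. If each agent sends a uniformly chosen quarter of the coordinates, scaled by $4$, then
$$
\kappa(p)=\frac{9+6|1-2\zeta|^p+|1-4\zeta|^p}{16}. \tag{17}
$$
Theorem 2 gives the following orders.

| Damping | $\mathsf{MAD}(\mu)$ |
|---|---|
| $0<\zeta<4/5$ | $\asymp\mu^{1/2}$ |
| $\zeta=4/5$ | $\asymp(\mu\log(1/\mu))^{1/2}$ |
| $4/5<\zeta<7/8$ | $\asymp\mu^{1-1/\gamma}$, where $\gamma\in(1,2)$ solves $6(2\zeta-1)^\gamma+(4\zeta-1)^\gamma=7$ |
| $7/8<\zeta<1$ | bounded away from zero |

Every exponent in $(0,1/2)$ occurs. For instance, the order is $\mu^{1/3}$ at $\zeta\approx0.84$.

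**An unbounded gain in the damping range.** Fix any network and any $p\in(1,2)$. Suppose that bandwidth fluctuates: with probability $\epsilon$ an agent sends one random coordinate, scaled by $M$, and otherwise it sends the full vector. Then (3) holds at order $2$ with equality and $\Omega_2=\epsilon(M-1)$. By Jensen's inequality, it holds at order $p$ with $\Omega_p=\epsilon(M-1)^{p/2}$.

Choose $\epsilon=(M-1)^{-p/2}$. Condition (7) then guarantees learning on an interval of $\zeta$ that does not depend on $M$. On the other hand, independence across agents and $\|L\|\le2$ give, in (5),
$$
\mathbb E\|y_1\|^2\ge\big(1-4\zeta+\zeta^2\Omega_2\sigma_L^2(1-\max_k\pi_k)\big)\|y_0\|^2 .
$$
Mean-square stability therefore forces
$$
\zeta<\frac{4\,(M-1)^{p/2-1}}{\sigma_L^2(1-\max_k\pi_k)},
$$
which tends to zero as $M$ grows.

## APPENDIX A. PROOF OF LEMMA 1

Expand $\|(1-\zeta)x+\zeta Wx\|^2$ and use $\|W\|\le1$ to obtain
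$$
\|(I-\zeta L)x\|^2\le\|x\|^2-\zeta(1-\zeta)\|Lx\|^2. \tag{18}
$$
Thus $I-\zeta L$ is a strict contraction on $\mathcal X$.

In any Euclidean space, for $1<p\le2$,
$$
\|x+y\|^p\le\|x\|^p+p\|x\|^{p-2}\langle x,y\rangle+2^{2-p}\|y\|^p. \tag{19}
$$
This follows by integrating the bound $\big\|\,\|a\|^{p-2}a-\|b\|^{p-2}b\,\big\|\le2^{2-p}\|a-b\|^{p-1}$. To verify that bound, square it and fix $\|a\|$ and $\|b\|$. The left side is affine in $\langle a,b\rangle$ and the right side is concave. It thus suffices to treat collinear vectors, where the bound is an elementary scalar inequality.

When $\mathbb E[y\mid x]=0$, (19) gives
$$
\mathbb E\|x+y\|^p\le\mathbb E\|x\|^p+2^{2-p}\mathbb E\|y\|^p. \tag{20}
$$

*Reduction to $u=0$.* Suppose that the left side of (4) is at most $F(x,u)$, where $F$ and $V$ are continuous and positively homogeneous of degree $p$, and $V>0$ off the origin. Suppose also that $F(x,0)\le r_0V(x)$ with $r_0<1$. Fix $r\in(r_0,1)$. On the unit sphere in $(x,u)$, the compact set $\{F\ge rV\}$ avoids $\{u=0\}$. Hence $F\le rV+C\|u\|^p$ on the sphere, and by homogeneity everywhere. It remains to find $V$ and $F$ in each case.

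*(a)* Take $V(x)=\|x\|^p$. For a fixed $\delta$ and $e=Q(\delta)-\delta$,
$$
\mathbb E\|e\|^p\le\Omega_p\sum_k\pi_k^{p/2}\|\delta_k\|^p\le\Omega_pN^{1-p/2}\|\delta\|^p .
$$
By (20), we may take
$$
F(x,u)=\|(I-\zeta L)x+\zeta\Pi u\|^p+2^{2-p}\zeta^p\Omega_pN^{1-p/2}\|u-Lx\|^p .
$$
For $\|x\|=1$, concavity and (18) give
$$
\|(I-\zeta L)x\|^p\le1-\tfrac p2\zeta(1-\zeta)\sigma_L^{2-p}\|Lx\|^p .
$$
So (7) yields $F(x,0)<1$ on the compact unit sphere of $\mathcal X$.

*(b)* Choose $r_0\in(\kappa(p),1)$ and set
$$
V(x)=\sum_{i\ge0}r_0^{-i}\,\mathbb E\big[\|y_i\|^p\mid y_0=x\big].
$$
The series converges locally uniformly. By regularity, its terms are continuous and homogeneous. The same is then true of $V$ and of the left side of (4), which we take as $F$. The Markov property gives $F(x,0)=r_0(V(x)-\|x\|^p)$.

*(c)* Write the Jordan form as $A^\top=\Gamma^{-1}\mathrm{diag}\{1,\Lambda+U\}\Gamma$, with $\Lambda$ diagonal and $U$ the superdiagonal part. Let $\lambda_2$ be an entry of $\Lambda$ of largest modulus. Let $\omega_k>0$ be the variance parameter of $Q_k$, and put $\hat\omega=\max_{\ell\ge2,\,k}|\Gamma_{\ell k}|^2\omega_k$. The matrix of [1] is
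$$
\mathsf E=(1-\zeta)I+\frac{\zeta\Lambda\Lambda^*}{|\lambda_2|}+\frac{2\zeta U}{1-|\lambda_2|}+16\zeta^2\|\Gamma^{-1}\|_2^2\,\hat\omega\,\mathbb 1\mathbb 1^\top .
$$
Let $\mathcal E(x)$ have entries $\|\sum_k\Gamma_{\ell k}x_k\|^2$, $\ell=2,\dots,N$. These rows of $\Gamma$ annihilate $\mathbb 1$. By independence across agents, entrywise,
$$
\mathbb E\,\mathcal E\big(x+\zeta\Pi Q(u-Lx)\big)\le\mathcal E\big((I-\zeta L)x+\zeta u\big)+\zeta^2\hat\omega\sum_k\|(u-Lx)_k\|^2\,\mathbb 1 .
$$
At $u=0$ the right side is at most $\mathsf E\,\mathcal E(x)$. This follows from convexity of the square, the bound $\|\Lambda+U-I\|_2\le3$, and
$$
\|\lambda a+b\|^2\le\frac{|\lambda|^2\|a\|^2}{|\lambda_2|}+\frac{\|b\|^2}{1-|\lambda_2|}.
$$
Pairing with a positive left Perron vector of $\mathsf E$ gives $V$ and $F$, with $r_0$ the spectral radius of $\mathsf E$. ■

## APPENDIX B. PROOF OF THEOREM 1

### B.1. Error recursion

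The vector $g^\star=\mathrm{col}\{\alpha_k\nabla J_k(w^\star)\}$ lies in $\mathcal X$. Let $x^\circ\in\mathcal X$ solve $Lx^\circ=-g^\star$. Define $z_i=q_i-\mathbb 1\otimes w^\star-\mu x^\circ$ and $x_i=\Pi z_i$. Then
$$
w_i-\mathbb 1\otimes w^\star=\mathbb 1\otimes\bar z_i+W(x_i+\mu x^\circ),\qquad \bar z_i=\sum_k\pi_k(w_{k,i}-w^\star). \tag{21}
$$
Let $h_{k,i}=\alpha_k(\nabla J_k(w_{k,i-1})-\nabla J_k(w^\star))$, and let $v_{k,i}$ be $\alpha_k$ times the gradient noise. The innovation and the compression error are
$$
\delta_i=\psi_i-q_{i-1}=-Lx_{i-1}-\mu(h_i+v_i),\qquad e_i=Q(\delta_i)-\delta_i. \tag{22}
$$
Taking the centroid and the disagreement of $z_i=z_{i-1}+\zeta Q(\delta_i)$ gives
$$
\bar z_i=\hat z_i+\zeta(\bar e_i-\mu\bar v_i),\qquad \hat z_i=\bar z_{i-1}-\mu\zeta\bar h_i, \tag{23}
$$
$$
x_i=x_{i-1}+\zeta\Pi Q(\delta_i)=(I-\zeta L)x_{i-1}+\zeta\Pi\big(e_i-\mu(h_i+v_i)\big). \tag{24}
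$$
By (21), $\bar h_i$ differs from $\nabla J(w^\star+\bar z_{i-1})$ by at most $C(\|x_{i-1}\|+\mu)$. For small $\mu$ we also have $\|I-\mu\zeta\nabla^2J\|\le1-\mu\zeta\nu$ everywhere. Therefore
$$
\|\hat z_i\|\le(1-\mu\zeta\nu)\|\bar z_{i-1}\|+C\mu(\|x_{i-1}\|+\mu). \tag{25}
$$

### B.2. Moment bounds

Let $\mathsf a_i=\mathbb E\|\bar z_i\|^p$ and $\mathsf b_i=\mathbb EV(x_i)$. By (8) and (21),
$$
\mathbb E\|h_i+v_i\|^p\le C(1+\mathsf a_{i-1}+\mathsf b_{i-1}).
$$
Apply (4) conditionally on the past and on the current gradients. For small $\mu$,
$$
\mathsf b_i\le\rho_{\rm net}\mathsf b_{i-1}+C\mu^p(1+\mathsf a_{i-1}). \tag{26}
$$

Put $\Sigma=\sum_k\pi_k\alpha_k^p\sigma_k^p$. Jensen's inequality gives
$$
\mathbb E\|\bar v_i\|^p\le\Sigma+C(\mathsf a_{i-1}+\mathsf b_{i-1}+\mu^p),
$$
$$
\mathbb E\|\bar e_i\|^p\le\Omega_p\mathbb E\|\delta_i\|^p\le C\Omega_p\big(\mathsf b_{i-1}+\mu^p(1+\mathsf a_{i-1})\big).
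$$
For $\theta\in(0,1]$ and $a,b\ge0$, convexity gives $(a+b)^p\le(1+\theta)a^p+2\theta^{1-p}b^p$. Use this in (25), and apply (20) to (23) twice, once for each source of noise. The result is
$$
\mathsf a_i\le(\rho_{\rm cen}+\theta+C\mu^p)\mathsf a_{i-1}+2^{2-p}(\mu\zeta)^p\Sigma+C\big(\Omega_p\zeta^p+\theta^{1-p}\mu^p\big)(\mathsf b_{i-1}+\mu^p). \tag{27}
$$

First take $\theta=\mu^p$, so that $\theta^{1-p}\mu^p\le1$. Let $\mathsf u_i=\mathsf a_i+C_0\mathsf b_i$. Since $\rho_{\rm cen}\to1$ while $\rho_{\rm net}<1$ is fixed, a large fixed $C_0$ gives
$$
\mathsf u_i\le\rho_{\rm cen}(1+C\mu^p)\mathsf u_{i-1}+C\mu^p .
$$
Because $p>1$, the coefficient is at most $1-\mu\zeta\nu/2$ for small $\mu$. Its $i$-th power exceeds $\rho_{\rm cen}^i$ by at most $Ci\mu^pe^{-c\mu i}\le C\mu^{p-1}$. Hence $\mathsf u_i\le C\rho_{\rm cen}^i+C\mu^{p-1}$, which proves (9) through (21). In particular, $\mathsf a_i\le C$. Then (26) gives
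$$
\mathsf b_i\le C\rho_{\rm net}^i+C\mu^p, \tag{28}
$$
which proves (10).

Now take $\theta=\mu^{3/2}$ in (27) and let $i\to\infty$. Using (28) and $1-\rho_{\rm cen}=p\mu\zeta\nu+O(\mu^2)$, we obtain the bound (11) for $\limsup_i\mathsf a_i$. Finally, (21) and (28) give
$$
\limsup_i\big(\mathbb E\|w_{k,i}-w^\star\|^p\big)^{1/p}\le\limsup_i\mathsf a_i^{1/p}+C\mu .
$$
On raising to the power $p$, the last term contributes $O(\mu^{p-1+1/p})=O(\mu^{p-1/2})$. ■

## APPENDIX C. AUXILIARY RESULTS

From now on Assumption 5 holds, and we write $D=\mathsf{MAD}(\mu)$. In all lower bounds we may assume $D<\infty$. We have
$$
h_i+v_i=s_i+d_i,\qquad d_{k,i}=\alpha_k\big(g_k(w_{k,i-1};\xi_{k,i})-g_k(w^\star;\xi_{k,i})\big).
$$
By (12),
$$
\mathbb E\|d_i\|^p\le C\max_k\mathbb E\|w_{k,i-1}-w^\star\|^p,\qquad 1\le p\le2. \tag{29}
$$

### C.1. The error controls the noise over an adaptation window

Let $\mu\le1$ and $n=\lceil1/\mu\rceil$. For a window starting at time $i$, write $|y|^2=\sum_{j=i+1}^{i+2n}\|y_j\|^2$.

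**Lemma 2.** *Under Assumptions 1–3 and 5, for all sufficiently large $i$ and all $t>0$,*
$$
\mathbb P\big(|e|+\mu|s|>t\big)\le C(D+\mu)/t .
$$

*Proof.* Summing (23) over the window gives
$$
\zeta\sum_j\sum_k\pi_k(e_{k,j}-\mu s_{k,j})=\bar z_{i+2n}-\bar z_i+\mu\zeta\sum_j\bar d_j .
$$
For large $i$, the expected norm of the right side is at most $C(D+\mu)$, by (21), (29) and $n\mu\le2$.

At each time, reveal the data one agent at a time, and then the compressor outputs one agent at a time. In this order, the left side is the final value of a martingale whose increments are the individual terms $-\zeta\mu\pi_ks_{k,j}$ and $\zeta\pi_ke_{k,j}$.

Burkholder's weak-type inequality [22, Theorem 3.1] states that every real martingale $f_0=0,f_1,\dots,f_m$ satisfies
$$
\mathbb P\Big(\sum_l(f_l-f_{l-1})^2>t^2\Big)\le\frac{3\,\mathbb E|f_m|}{t}.
$$
Applying it to each coordinate proves the lemma. ■

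*Proof of Proposition 1.* The $s_j$ are i.i.d. and not almost surely zero. By the law of large numbers, $\mathbb P(|s|>c\sqrt n)\ge1/2$ for large $n$. Lemma 2 then gives $D+\mu\ge c\mu\sqrt n$.

Under (14), the maximum of $\|s_{k,j}\|$ over the window exceeds $n^{1/\gamma_s}$ with probability at least $1-(1-c/n)^{2n}$. Hence $D+\mu\ge c\mu n^{1/\gamma_s}$. In both cases the term $\mu$ on the left is negligible. ■

### C.2. Anti-concentration

**Lemma 3.** *There is $c>0$, depending only on the law of $s_1$ and on $\pi$, with the following property. For any finite family of deterministic linear maps $H_j$ into a Euclidean space, and any vector $y$ in that space,*
$$
\mathbb P\Big(\big\|y+\sum_jH_js_j\big\|^2\ge c\sum_j\|H_j\|^2\Big)\ge c .
$$

*Proof.* Let $\tilde s_j=s_j-s_j'$, where $(s_j')$ is an independent copy of $(s_j)$. By Assumption 5, the open sets $\{u:\mathbb P(|\langle u,\tilde s_1\rangle|>\epsilon)>\epsilon\}$, $\epsilon>0$, cover the unit sphere. They are nested, so one of them covers it. For this $\epsilon$, testing on a top singular vector shows that each event $E_j=\{\|H_j\tilde s_j\|\ge\epsilon\|H_j\|\}$ has probability at least $\epsilon$.

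Put $\mathsf h=\sum_j\|H_j\|^2$. The variable $\sum_j\|H_j\|^21_{E_j}$ lies in $[0,\mathsf h]$ and has mean at least $\epsilon\mathsf h$. So, with probability at least $\epsilon/2$,
$$
\sum_j\|H_j\tilde s_j\|^2\ge\epsilon^3\mathsf h/2 .
$$
By symmetry, we may multiply the $\tilde s_j$ by independent random signs. For fixed vectors $u_j$, we have $\mathbb E\|\sum\pm u_j\|^4\le3(\sum\|u_j\|^2)^2$. The Paley–Zygmund inequality therefore gives $\|\sum\pm u_j\|^2\ge\frac12\sum\|u_j\|^2$ with probability at least $1/12$.

This proves the claim for $\sum_jH_j\tilde s_j$. That sum is the difference of two copies of $y+\sum_jH_js_j$, so the triangle inequality finishes the proof. ■

### C.3. Excursions of random matrix products

Let $G_1,G_2,\dots$ be i.i.d. operators on a finite-dimensional Euclidean space, with $\|G_i\|\le K$ and $K\ge2$. Put $P_0=I$ and $P_m=G_m\cdots G_1$. Suppose that, for some $\gamma\in(1,2]$ and all $p>0$, $\mathbb E\|P_m\|^p\to0$ exactly when $p<\gamma$. By submultiplicativity, this convergence is geometric. In particular, $P_m\to0$ almost surely. Define
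$$
S=\max_{m\ge0}\|P_m\|,\qquad T=\sum_{m\ge0}\|P_m\|,\qquad \mathsf t(u)=\mathbb P(S\ge u).
$$

**Lemma 4.** *(i) For all $u\ge1$, $\mathsf t(u)\ge(Ku)^{-\gamma}$ and $\mathbb E[S;S\ge u]\le Cu\,\mathsf t(u)$.*

*(ii) Suppose that the space is an orthogonal sum of subspaces, each invariant and irreducible under the support of $G_1$. Then $\mathbb P(T>u)\le Cu^{-\gamma}$.*

*Proof.* (i) Let $\tau_u$ be the first $m$ with $\|P_m\|\ge u$. On $\{\tau_u<\infty\}$ we have $\|P_{\tau_u}\|\le Ku$. Hence $S\le KuS'$, where $S'$ is the independent copy of $S$ obtained by restarting at $\tau_u$. Since $\mathbb ES\le\mathbb ET<\infty$, the second claim follows.

The same restart gives $\mathsf t(Kuu')\le\mathsf t(u)\mathsf t(u')$ for $u'\ge1$, and thus $\mathsf t((Ku)^l)\le\mathsf t(u)^l$ for all $l$. If $\mathsf t(u)<(Ku)^{-\gamma}$ for some $u$, then $\mathbb ES^p<\infty$ for some $p>\gamma$. Dominated convergence would give $\mathbb E\|P_m\|^p\to0$, a contradiction.

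(ii) We first prove $\mathsf t(u)\le Cu^{-\gamma}$. By a union bound, it suffices to work on one irreducible subspace, of dimension $m_0$. There, Markov's inequality gives $\mathsf t(u)\le C_pu^{-p}$ for every $p<\gamma$.

For $y\ne0$, the span of the supports of $P_0y,\dots,P_ly$ grows with $l$ until it is invariant. It is therefore the whole subspace by $l=m_0-1$. The compactness argument of Lemma 3 provides $\epsilon\in(0,1)$ such that, for all unit vectors $y,y'$, some $l<m_0$ satisfies $\mathbb P(|\langle y',P_ly\rangle|>\epsilon)>\epsilon$. Testing on top singular vectors gives, for all operators $H,H'$,
$$
\sum_{l<m_0}\mathbb P\big(\|H'P_lH\|\ge\epsilon\|H'\|\|H\|\big)\ge\epsilon .
$$
Take $H=P_{\tau_u}$. After $l$ further steps, start a new product, and let $H'$ be its value when its norm first reaches $u'$. The three pieces are independent, so
$$
m_0\,\mathsf t(\epsilon uu')\ge\epsilon\,\mathsf t(u)\mathsf t(u').
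$$
Thus $f(u)=(\epsilon/m_0)\mathsf t(u/\epsilon)$ satisfies $f(uu')\ge f(u)f(u')$ for $u,u'\ge1$. It follows that $f(u)^l\le f(u^l)\le C_pu^{-pl}$. Letting $l\to\infty$ and then $p\uparrow\gamma$ gives $f(u)\le u^{-\gamma}$, as required.

We return to the whole space and pass from $S$ to $T$. The variable $T_0=\sum_m\min(\|P_m\|,1)$ satisfies
$$
\|T_0\|_{L^3}\le\sum_m(\mathbb E\|P_m\|)^{1/3}<\infty .
$$
On $\{\tau_{2^l}<\infty\}$, the terms of $T$ with $\tau_{2^l}\le m<\tau_{2^{l+1}}$ sum to at most $K2^l$ times an independent copy of $T_0$. For every integer $b\ge1$, Minkowski's inequality yields
$$
\|T\,1_{\{S<2^b\}}\|_{L^3}\le C\sum_{l=0}^{b-1}2^l\,\mathsf t(2^l)^{1/3}\le C2^{b(1-\gamma/3)} .
$$
Hence $\mathbb P(T>2^b)\le\mathsf t(2^b)+C2^{-b\gamma}\le C2^{-b\gamma}$. ■

## APPENDIX D. PROOF OF THEOREM 2

Let $\mathcal B_j$ be the block-diagonal compression matrix at time $j$, and let $G_j$ be the restriction of $\Pi(I-\zeta\mathcal B_jL)$ to $\mathcal X$. Fix $K\ge2$ bounding both norms. Put $P_{m,j}=G_m\cdots G_{j+1}$, with $P_{j,j}=I$, and $P_m=P_{m,0}$.

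Recursion (5) reads $y_m=P_my_0$. Since the dimension is finite, $\kappa(p)=\lim_m(\mathbb E\|P_m\|^p)^{1/m}$. Iterating (24) gives
$$
x_m=P_{m,i}x_i-\mu\zeta\sum_{j=i+1}^mP_{m,j}\Pi\mathcal B_j(s_j+d_j). \tag{30}
$$
The vector $d_j$ is independent of $\mathcal B_j,\mathcal B_{j+1},\dots$. The whole sequence $(s_j)$ is independent of the compressors.

### D.1. Proof of part (a)

Put $F_j=I-\zeta\mathcal B_jL$, so that
$$
z_j=F_jz_{j-1}-\mu\zeta\mathcal B_j(s_j+d_j).
$$
Let $\mathcal R_{m,j}$ map $y$ to the centroid of $F_m\cdots F_{j+1}y$, and let $\mathsf r_m=\mathbb E\|\mathcal R_{m,0}\|$. Fix $\varrho\in(1,\kappa(1))$.

We claim that $\mathsf r_m\varrho^{-m}$ is unbounded. Run the recursion with $\mu=0$ from a unit vector in $\mathcal X$. Its centroid is a martingale with increments $\zeta\pi_ke_{k,j}$, revealed agent by agent. Each increment up to time $m$ has expected norm at most $2\mathsf r_m$, so $\mathbb E\|e_m\|\le C\mathsf r_m$. If $\mathsf r_m\le C\varrho^m$ for all $m$, then (18) and (24) would give $\mathbb E\|x_m\|\le C\varrho^m$, uniformly in the initial vector. This contradicts $\varrho<\kappa(1)$.

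There are thus infinitely many $m$ with $\mathsf r_l\le\varrho^{l-m}\mathsf r_m$ for all $l\le m$. Along them, $\mathsf r_m\to\infty$ and $\sum_{l\le m}\mathsf r_l\le C\mathsf r_m$.

Fix such an $m$, return to $\mu>0$, and put $i'=i+m+1$. Then
$$
\bar z_{i'}=\Big(\mathcal R_{i',i}z_i-\mu\zeta\sum_{j=i+1}^{i'}\mathcal R_{i',j}\mathcal B_js_j\Big)-\mu\zeta\sum_{j=i+1}^{i'}\mathcal R_{i',j}\mathcal B_jd_j .
$$
Apply Lemma 3 conditionally on $z_i$ and the compressors. The expected norm of the bracket is at least
$$
c\mu\,\mathbb E\|\mathcal R_{i',i+1}\mathcal B_{i+1}\|\ge c\mu\,\mathsf r_m ,
$$
where we used Jensen's inequality and $\mathbb E\mathcal B_{i+1}=I$. By independence and (29), the expected norm of the last term has upper limit at most $C\mu\mathsf r_mD$ as $i\to\infty$. Therefore
$$
c\mu\mathsf r_m\le D+C\mu\mathsf r_mD .
$$
Divide by $\mu\mathsf r_m$ and let $m\to\infty$ to get $D\ge c/C$. ■

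### D.2. Proof of part (b)

For $\gamma>2$, use Proposition 1. Let $1<\gamma\le2$.

*Step 1: the error controls the linear response.* Since $\mathbb E\|P_m\|$ decays geometrically, (29) and (30) give $\limsup_i\mathbb E\|x_i\|\le C\mu(1+D)$. Choose a late window as in Lemma 2. Relabel its times as $1,\dots,2n$, and its initial disagreement as $x_0$. Define
$$
X_m=\sum_{j=1}^mP_{m,j}\Pi\mathcal B_js_j .
$$
By (30) and independence,
$$
\sum_{m=1}^{2n}\mathbb E\|x_m+\mu\zeta X_m\|\le C\,\mathbb E\|x_0\|+C\mu\sum_{j=1}^{2n}\mathbb E\|d_j\|\le C(D+\mu).
$$
Also, (18), (24) and Young's convolution inequality give
$$
|x|\le C\Big(\|x_0\|+|e|+\mu|s|+\mu\sum_{j=1}^{2n}\|d_j\|\Big).
$$
Combining these bounds with Lemma 2 and Markov's inequality, we obtain
$$
\mathbb P(\mu|X|>t)\le C(D+\mu)/t. \tag{31}
$$

*Step 2: large products occur within the window.* Put
$$
R=n^{1/\gamma},\qquad S_j=\max_{m\ge j}\|P_{m,j}\|,\qquad Z_j=\min(S_j,R)^2,\qquad \Theta=\mathbb EZ_j .
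$$
By Lemma 4(i), $\Theta\ge1+\int_1^R2u(Ku)^{-\gamma}du$. For small $\mu$, this implies
$$
n\Theta\ge cR^2,\qquad \mu\sqrt{n\Theta}\ge c\,\varepsilon_\gamma(\mu). \tag{32}
$$

We next bound the correlations of the $Z_j$. For $l\ge1$, splitting the maximum at time $j+l$ gives
$$
Z_j\le\min\Big(\max_{j\le m\le j+l}\|P_{m,j}\|,\,R\Big)^2+R\,\|P_{j+l,j}\|\,S_{j+l}.
$$
Both the first term and $P_{j+l,j}$ are independent of $S_{j+l}$. Lemma 4(i) and $R^2\mathsf t(R)\le\Theta$ give
$$
\mathbb E[S_jZ_j]\le R\Theta+R^2\,\mathbb E[S_j;S_j\ge R]\le CR\Theta .
$$
Consequently $\mathbb E[Z_jZ_{j+l}]\le\Theta^2+CR^2\Theta\,\mathbb E\|P_l\|$. Since also $\mathbb EZ_j^2\le R^2\Theta$, summation and (32) yield
$$
\mathbb E\Big(\sum_{j=1}^nZ_j\Big)^2\le n^2\Theta^2+CnR^2\Theta\le C(n\Theta)^2. \tag{33}
$$

It remains to account for the finite window and for the factor $\mathcal B_j$. For $j\le n$, let
$$
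S_j'=\max_{j\le m\le2n}\|P_{m,j}\|,\qquad Y_j=\max_{j\le m\le2n}\|P_{m,j}\Pi\mathcal B_j\|,\qquad \tilde Z_j=\min(Y_j/K,R)^2\le Z_j .
$$
For large $n$,
$$
\mathbb E\min(S_j',R)^2\ge\Theta-R\sum_{m>n}\mathbb E\|P_m\|\ge\Theta/2 .
$$
Condition on the compressors after time $j$, and let $P$ be a product attaining $S_j'$. The variable $\|P\Pi\mathcal B_j\|$ is at most $KS_j'$, and by Jensen's inequality its conditional mean is at least $S_j'$. Thus $Y_j\ge S_j'/2$ with conditional probability at least $1/(2K)$. It follows that $\mathbb E\tilde Z_j\ge c\Theta$.

By (33) and the Paley–Zygmund inequality applied to $\sum_j\tilde Z_j$,
$$
\mathbb P\Big(\sum_{j=1}^nY_j^2\ge cn\Theta\Big)\ge c. \tag{34}
$$

*Step 3: the noise excites these products.* Given the compressors, the stacked vector $(X_1,\dots,X_{2n})$ has the form $\sum_jH_js_j$, with $\|H_j\|\ge Y_j$ for $j\le n$. Lemma 3 and (34) give $\mathbb P(|X|>c\sqrt{n\Theta})\ge c$. By (31) and (32), $D+\mu\ge c\,\varepsilon_\gamma(\mu)$. Since $\mu=o(\varepsilon_\gamma(\mu))$, the claim follows. ■

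### D.3. Proof of part (c)

For $\gamma>2$, apply Lemma 1(b) and Theorem 1 with $p=2$. Now let $1<\gamma\le2$, and let the compressors be sparsifiers. By monotonicity of $L^p$ norms, it suffices to treat $2\gamma/(\gamma+1)\le p<\gamma$. Theorem 1 applies at this order.

*Step 1: irreducibility.* The space $\mathcal X$ is the orthogonal sum of $M$ invariant subspaces, one for each coordinate. Fix a coordinate and regard $L$ and $\Pi$ as $N\times N$ matrices. Let $\iota_k$ be the $k$-th canonical vector.

The diagonal entries used by the agents are independent and nonconstant. So, for each $k$, two matrices in the support of $G_1$ differ by a nonzero multiple of $\Pi\iota_k\iota_k^\top L$.

Suppose that an invariant subspace contains $x\ne0$. Then $(Lx)_k\ne0$ for some $k$, so the subspace contains $\Pi\iota_k$. If $\ell\ne k$ and $a_{k\ell}>0$, then $(L\Pi\iota_k)_\ell=-a_{k\ell}\ne0$, so it also contains $\Pi\iota_\ell$. By strong connectivity it contains every $\Pi\iota_\ell$. Each of the $M$ subspaces is therefore irreducible.

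Taking adjoints preserves this structure and the index. Lemma 4(ii), applied to the adjoints, gives a variable $T\ge1$ with $\mathbb P(T>u)\le Cu^{-\gamma}$. By time reversal, $T$ stochastically dominates $\sum_{j=1}^i\|P_{i,j}\|$ for every $i$.

*Step 2: a truncated moment of the centroid noise.* Set
$$
\varepsilon=\varepsilon_\gamma(\mu),\qquad \lambda=\varepsilon/\mu,\qquad \Psi(u)=\min(u^p,\varepsilon^{p-2}u^2).
$$
The function $\Psi$ is nondecreasing, and $\Psi(au)\le a^2\Psi(u)$ for $a\ge1$. Hence $\Psi(u+u')\le4\Psi(u)+4\Psi(u')$. Also, $\mathbb E\Psi(Y)\le\Psi(\|Y\|_{L^2})$ for every $Y\ge0$.

Integrating the tail of $T$ gives
$$
\mathbb E\Psi(\mu T)=\varepsilon^p\Big(\int_0^\lambda\frac{2u}{\lambda^2}\,\mathbb P(T>u)\,du+\int_\lambda^\infty\frac{pu^{p-1}}{\lambda^p}\,\mathbb P(T>u)\,du\Big)\le C\mu\varepsilon^p. \tag{35}
$$
Indeed, the bracket is $O(\lambda^{-\gamma})$ for $\gamma<2$ and $O(\lambda^{-2}\log\lambda)$ for $\gamma=2$. Both are $O(\mu)$ by (15).

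Now split (30), started at time zero, into three parts.

- The initial term tends to zero in $L^p$.
- Given the compressors, the part driven by $s_j$ has $L^2$ norm at most $C\mu\sum_j\|P_{m,j}\|$. By (35), it contributes at most $C\mu\varepsilon^p$ to $\mathbb E\Psi(\|x_m\|)$.
- By independence, (9) and (29), the $L^p$ norm of the part driven by $d_j$ has upper limit at most $C\mu\cdot\mu^{1-1/p}$.

The centroid noise $\chi_i=\zeta(\bar e_i-\mu\bar v_i)$ satisfies
$$
\|\chi_i\|\le C\big(\|x_{i-1}\|+\mu\|s_i\|+\mu\|d_i\|+\mu\|h_i\|\big).
$$
The term with $s_i$ is covered by (35), since $T\ge1$. The last two terms are covered by (9) and (29). Therefore
$$
\limsup_i\mathbb E\Psi(\|\chi_i\|)\le C\mu\varepsilon^p+C\mu^{2p-1}\le C\mu\varepsilon^p. \tag{36}
$$
The last step uses $2p-2\ge p(1-1/\gamma)$, which holds by the choice of $p$.

*Step 3: a Lyapunov function at scale $\varepsilon$.* Let $\phi(z)=(\varepsilon^2+\|z\|^2)^{p/2}$. Then
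$$
\phi(z+\chi)\le\phi(z)+\langle\nabla\phi(z),\chi\rangle+2\Psi(\|\chi\|).
$$
To see this, note that the remainder is at most $2\|\chi\|^p$, by (19) applied to the vector $(\varepsilon,z)$. It is also at most $\varepsilon^{p-2}\|\chi\|^2$, by concavity of $u\mapsto u^{p/2}$.

The function $\phi$ is convex and nondecreasing in $\|z\|$. With $\theta=\mu\zeta\nu$, (25) thus gives
$$
\phi(\hat z_i)\le(1-\theta)\phi(\bar z_{i-1})+\theta\big(\varepsilon^p+C(\|x_{i-1}\|+\mu)^p\big).
$$
Since $\mathbb E[\chi_i\mid\mathcal F_{i-1}]=0$, it follows that
$$
\mathbb E\phi(\bar z_i)\le(1-\theta)\,\mathbb E\phi(\bar z_{i-1})+\theta\big(\varepsilon^p+C\,\mathbb E(\|x_{i-1}\|+\mu)^p\big)+2\,\mathbb E\Psi(\|\chi_i\|).
$$
By (28) and (36), $\limsup_i\mathbb E\phi(\bar z_i)\le C\varepsilon^p$. Equations (21) and (28) transfer this bound to every agent. Part (b) supplies the matching lower bound. ■

### D.4. Proof of part (d)

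For every $p\in(1,\min(\gamma,\gamma_s))$, Lemma 1(b) and Theorem 1 give $D\le C\mu^{1-1/p}$ for small $\mu$. Part (b) and Proposition 1 give $D\ge c\mu^{1-1/\min(\gamma,\gamma_s)}$. Take logarithms, let $\mu\to0$, and then let $p\uparrow\min(\gamma,\gamma_s)$. ■
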